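\documentclass[12pt]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Khintchine constants of determinantal processes]{The sharp growth of Khintchine constants for stationary determinantal point processes on $\Z$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the stationary determinantal point processes on $\Z$ given by symbols $f:\T\to[0,1]$ of a fixed mean $\sigma\in(0,1)$. Fan, Fan and Qiu proved a Khintchine inequality with constant $O_f(\sqrt p)$ when $f$ is not an indicator function. We construct an indicator symbol whose best constant is $p^{1-o(1)}$. The supremum of the best constant over all symbols of mean $\sigma$ is shown to be asymptotic to $p/(e\sqrt{2\log p})$, and the largest possible tail of a normalized linear statistic is $\exp(-(1+o(1))x\sqrt{2\log x})$. These two formulas hold on $\Z^d$ as well. On $\Z$, no single symbol attains the order $p/\sqrt{\log p}$, but a generic indicator exceeds any prescribed smaller order along a subsequence.
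\end{abstract}

\maketitle

\section{Introduction}

Write $\T=\R/\Z$. We denote by $|E|$ the Lebesgue measure of $E\subset\T$ and by $|t|$ the distance from $t\in\T$ to $0$. Fix a density $\sigma\in(0,1)$. By a \emph{symbol} we mean a Borel function $f:\T\to[0,1]$ with $\int_\T f=\sigma$. Each symbol defines a stationary $\{0,1\}$-valued process $(\xi_n)_{n\in\Z}$ through
\begin{equation}\label{dpp}
\E(\xi_{n_1}\cdots\xi_{n_k})=\det\big(\widehat f(n_i-n_j)\big)_{1\le i,j\le k}\qquad(n_1,\dots,n_k\text{ distinct}),
\end{equation}
see Lyons and Steif \cite{LS}. The constant symbol gives independent variables. Indicator symbols correspond to projection kernels, and the indicator of an arc gives the discrete sine process.

For a real sequence $a\in\ell^2(\Z)$, put
\[
S(a)=\sum_n a_n(\xi_n-\sigma).
\]
Fan, Fan and Qiu \cite[Proposition 3.4 and Theorem 4.1]{FFQ} showed that this series converges in $L^2$ and satisfies
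\begin{equation}\label{ffq}
\log\E e^{S(a)}\le\|a\|_2^2,\qquad \|S(a)\|_2\ge c_f\|a\|_2,\qquad\text{where } c_f^2=\int_\T f(1-f).
\end{equation}
From this they derived a Khintchine inequality \cite[Theorem 4.2]{FFQ}. In terms of the best constant
\[
\kappa_f(p)=\sup_{a\ne0}\frac{\|S(a)\|_p}{\|S(a)\|_2}\qquad(2\le p<\infty),
\]
it says that, with an absolute constant $C$,
\begin{equation}\label{ffq-k}
\kappa_f(p)\le C\sqrt p/c_f .
\end{equation}
Complex coefficients give the same $\kappa_f(p)$, by Minkowski's inequality in $L^{p/2}$, so all our coefficients will be real.

The bound \eqref{ffq-k} is void for indicator symbols, since then $c_f=0$. We ask how far it can be improved. One might hope that the factor $1/c_f$ is an artifact of the proof, because linear statistics of the continuous sine process are sub-Gaussian with respect to the $H^{1/2}$-seminorm (see \eqref{szego} below). This is not so. For an explicit set $E$ and all large $p$ we have (Theorem \ref{thm-example})
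\[
\kappa_{\one_E}(p)\ge p\,e^{-\sqrt{\log p}}.
\]

Our main result (Theorem \ref{thm-main}) finds the worst case exactly. For every fixed $\sigma$,
\begin{equation}\label{intro-k}
\sup_f\kappa_f(p)\sim\frac{p}{e\sqrt{2\log p}}\qquad(p\to\infty).
\end{equation}
There are parallel statements for tails and for exponential moments. Set
\[
T_f(x)=\sup_{a\neq0}\PP\big(|S(a)|>x\|S(a)\|_2\big),\qquad
\Psi_f(V)=\sup_{\|S(a)\|_2^2\le V}\log\E e^{S(a)}.
\]
Then, as $x\to\infty$ and $V\to\infty$,
\begin{equation}\label{intro-t}
\sup_fT_f(x)=e^{-(1+o(1))x\sqrt{2\log x}},\qquad
\log\sup_f\Psi_f(V)=\frac V2+O(\log V).
\end{equation}
Thus in the worst case the Gaussian value $V/2$ describes $\log\log\E e^{S(a)}$ instead of $\log\E e^{S(a)}$. The leading terms do not depend on $\sigma$, and they are the same on every lattice $\Z^d$ (Theorem \ref{thm-d}).

The lower bounds come from sine processes in which a very small proportion of the points is deleted at random. The matching upper bounds come from an inequality of Moser--Trudinger type for the variance (Proposition \ref{prop-mt}), which holds uniformly over all symbols. No regularity of $f$ is available. We use instead Pollard's inequality from additive combinatorics, together with a pointwise bound on $\widehat f$.

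We also determine how large $\kappa_f(p)$ can be for one fixed symbol on $\T$. We always have $\kappa_f(p)=o(p/\sqrt{\log p})$, but a Baire-generic indicator exceeds any prescribed function that is $o(p/\sqrt{\log p})$ along a sequence $p\to\infty$ (Theorem \ref{thm-single}). Finally, when $c_f>0$, the bound \eqref{ffq-k} improves to
\[
\kappa_f(p)\le\frac{C\sqrt p}{c_f\sqrt{\log(1/c_f)}},
\]
and this dependence on $c_f$ is optimal as $c_f\to0$, up to a factor depending on $\sigma$ (Theorem \ref{thm-cf}).

Apart from \cite{FFQ}, the closest earlier results that we know are the concentration inequalities of Breuer and Duits \cite{BD} and of Bardenet, Ghosh, Simon-Onfroy and Tran \cite{BGST}. They are discussed in Section \ref{sec-remarks}, along with the sources of the ideas we use.

\section{Failure of the square root growth}

\subsection{The variance}
Put $\widehat a(t)=\sum_na_ne^{-2\pi int}$, $\mu_m=|\widehat f(m)|^2$ and
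\begin{equation}\label{def-W}
W(t)=\sigma-\int_\T f(x)f(x+t)\,dx=c_f^2+\frac12\sum_m\mu_m|1-e^{2\pi imt}|^2 .
\end{equation}
The function $W$ is even and continuous, with values in $[0,1]$. By \eqref{dpp}, the variance $\D(a):=\|S(a)\|_2^2$ equals $\sigma\|a\|_2^2-\sum_{n,m}\mu_{n-m}a_na_m$. Since $\sum_m\mu_m=\sigma-c_f^2$, it can be written in two ways:
\begin{equation}\label{var}
\D(a)=\int_\T W|\widehat a|^2=c_f^2\sum_na_n^2+\frac12\sum_{n,m}\mu_{n-m}(a_n-a_m)^2 .
\end{equation}
The last expression shows that $\D$ does not increase when $a$ is replaced by $|a|$, or when its values are truncated to an interval $[-h,h]$. It also shows that the positive and negative parts satisfy
\begin{equation}\label{markov}
\D(a^+)+\D(a^-)\le\D(a).
\end{equation}
If $c_f>0$, then $W$ has no zero. If $f$ is an indicator, the zeros of $W$ are the periods of $f$, which form a finite group. In both cases $\D(a)>0$ for $a\ne0$.

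\subsection{An explicit example}
Let $\{\cdot\}$ denote the fractional part, and define
\[
U_j=\{t\in\T:\{2^jt\}<2^{-j^2}\},\qquad E=\T\setminus\bigcup_{j\ge1}U_j .
\]
As $|U_j|=2^{-j^2}$, we have $0<|E|<1$. In this subsection $\sigma=|E|$.

\begin{theorem}\label{thm-example}
For this set $E$, we have $\kappa_{\one_E}(p)\ge p\,e^{-\sqrt{\log p}}$ for all sufficiently large $p$.
\end{theorem}

\begin{proof}
Let $k$ be the largest integer with $k^22^k\le p$. Put $L=2^k$ and $a=\one_{\{0,\dots,L-1\}}$. If $Q$ is a trigonometric polynomial with frequencies in $\{0,\dots,L-1\}$, then
\[
\int_{\T\setminus E}|Q|^2\ge\int_{U_k}|Q|^2=\int_0^{2^{-k^2}/L}\sum_{j=0}^{L-1}|Q(t+j/L)|^2\,dt=2^{-k^2}\int_\T|Q|^2 .
\]
So every eigenvalue of the $L\times L$ Toeplitz matrix of $1-\one_E$ is at least $2^{-k^2}$. The determinant of this matrix is $\PP(\xi_0=\dots=\xi_{L-1}=0)$, which is therefore at least $2^{-k^2L}\ge2^{-p}$. Hence $\|S(a)\|_p\ge\sigma L/2$.

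On the other hand, $U_j$ consists of $2^j$ arcs. With $J=\lceil\sqrt k\rceil$ we get
\[
W(t)=|E\setminus(E-t)|\le\sum_{j\ge1}\min(2^j|t|,2^{-j^2})\le2^{J+1}|t|+2^{-J^2}.
\]
Since $|\widehat a(t)|\le\min(L,1/|t|)$ and $\int|\widehat a|^2=L$, formula \eqref{var} gives $\D(a)\le Ck2^{\sqrt k}$. Thus
\[
\kappa_{\one_E}(p)\ge c\,2^kk^{-1/2}2^{-\sqrt k/2}\ge c'\,p\,(\log p)^{-5/2}\exp\Big(-\tfrac12\sqrt{\log2\cdot\log p}\Big)
\]
with constants $c,c'>0$, and the claim follows.
\end{proof}

\subsection{Remarks on earlier work}\label{sec-remarks}
\begin{itemize}
\item Breuer and Duits \cite{BD}, for projections of finite rank, and Bardenet, Ghosh, Simon-Onfroy and Tran \cite{BGST}, for all Hermitian kernels, proved that $\log\E e^{S(a)}\le C\D(a)$ when $\|a\|_\infty\le1/3$. This gives no bound on $\kappa_f(p)$ that is uniform in $f$, because $\|a\|_\infty^2/\D(a)$ is already unbounded for the sine process. Lemma \ref{lem-cosh} is a version with no restriction on $\|a\|_\infty$.

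\item For the sine process $X$ of intensity $\rho$ on $\R$ and a real Schwartz function $A$, one has
\begin{equation}\label{szego}
\log\E\exp\sum_{x\in X}A(x)\le\rho\int_\R A+\frac12\int_\R|t|\,|\widehat A(t)|^2\,dt ,
\end{equation}
where $\widehat A(t)=\int A(x)e^{-2\pi itx}dx$. This follows from the continuous Borodin--Okounkov formula of Basor and Chen \cite{BC}, in the form given by Bufetov \cite[Theorem 1 and Corollary 1]{Bu}. The remainder in that formula is a Fredholm determinant which is at most $1$ for real $A$. We use \eqref{szego} only in Proposition \ref{prop-arcs}.

\item For sums of independent variables, rare Poisson jumps are responsible for the growth $p/\log p$ of the constant in Rosenthal's inequality \cite{JSZ}. Our lower bound uses the same mechanism, in the thinned sine process of Bohigas and Pato \cite{BP}. The jumps are made larger by a factor of order $\sqrt{\log p}$ by means of logarithmic test functions, as in Moser \cite{Mo}.

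\item Lemma \ref{lem-level} follows the rearrangement approach to exponential integrability \cite{Mo,Ad}. The logarithmic gain in Theorem \ref{thm-cf} is analogous to the one found by Kearns and Saul \cite{KS} for a single Bernoulli variable.
\end{itemize}

\section{Exponential moments}

Put $G(s)=\int_\T(s-W(t))_+\,dt$. For $\gamma,s_0\in(0,1]$ we consider the condition
\begin{equation}\label{H}
G(s)\le\gamma s^2\qquad\text{for }0<s\le s_0 .
\end{equation}
Throughout this section, $C$ denotes constants that depend only on $\gamma$ and $s_0$.

\begin{theorem}\label{thm-exp}
Every symbol satisfies \eqref{H} with $\gamma=1$ and $s_0=\min(\sigma,1-\sigma)$. If a symbol $f$ satisfies \eqref{H}, then
\[
\Psi_f(V)\le CV^4e^{\gamma V/2}\qquad\text{for all }V\ge1 .
\]
\end{theorem}

The proof goes through a nonlinear analogue of \eqref{var}. Let $\phi(x)=\cosh x-1$, so that $\phi(x)\le\frac12x^2e^{|x|}$, and let
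\[
\HH(a)=2c_f^2\sum_n\phi(a_n)+\sum_{n,m}\mu_{n-m}\,\phi(a_n-a_m).
\]

\begin{lemma}\label{lem-cosh}
For every symbol and every finitely supported $a$, we have $\log\E e^{S(a)}\le\HH(a)$.
\end{lemma}

\begin{proof}
Let $K$ be the restriction of the matrix $(\widehat f(n-m))$ to the support of $a$, so that $0\le K\le1$. Regard $e^{\pm a}$ as diagonal matrices. By \eqref{dpp},
\[
\E e^{\pm\sum a_n\xi_n}=\det A_\pm,\qquad A_\pm=1+K^{1/2}(e^{\pm a}-1)K^{1/2}.
\]
Both $A_\pm$ are positive definite, so $A_+A_-$ has positive eigenvalues. Jensen's inequality gives $\E e^{-S(a)}\ge1$. Therefore
\begin{align*}
\log\E e^{S(a)}&\le\log\det(A_+A_-)\le\operatorname{tr}(A_+A_--1)\\
&=2\sigma\sum_n\phi(a_n)+\sum_{n,m\in\Z}\mu_{n-m}(e^{a_n}-1)(e^{-a_m}-1).
\end{align*}
Symmetrizing in $n$ and $m$ turns $(e^{a_n}-1)(e^{-a_m}-1)$ into $\phi(a_n-a_m)-\phi(a_n)-\phi(a_m)$. Since $\sum_m\mu_m=\sigma-c_f^2$, the last line equals $\HH(a)$.
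\end{proof}

The main step is the following inequality of Moser--Trudinger type.

\begin{proposition}\label{prop-mt}
Assume \eqref{H}. If $V\ge1$ and $\D(a)\le V$, then $\HH(a)\le CV^4e^{\gamma V/2}$.
\end{proposition}

We need two lemmas. The first one controls the large values of a sequence.

\begin{lemma}\label{lem-level}
Assume \eqref{H}. If $V\geq 1$ and $u\in\ell^2(\Z)$ is non-negative with $\D(u)\le V$, then
\[
\sum_{n:\,u_n>1}e^{u_n}\le CV\|u\|_2^2\,e^{\gamma\D(u)/2}.
\]
\end{lemma}

\begin{proof}
We may assume $u\neq 0$. Put $U=\|u\|_2^2$ and $\tau=1/U$. Let $u_1^*\ge u_2^*\ge\cdots$ be the values of $u$ that exceed $1$. There are at most $U$ of them. Let $\alpha$ be the uniform probability on the $k$ sites carrying $u_1^*,\dots,u_k^*$. By Plancherel and Cauchy--Schwarz,
\[
(u_k^*)^2\le\langle u,\alpha\rangle^2\le(\D(u)+1)\int_\T\frac{|\widehat\alpha|^2}{W+\tau}.
\]
We have $|\widehat\alpha|\le1$, $\int|\widehat\alpha|^2=1/k$ and
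\[
\frac1{W+\tau}=\int_0^\infty\frac{2(s-W)_+}{(s+\tau)^3}\,ds .
\]
Hence, using \eqref{H} and $k\le U$,
\begin{align*}
\int_\T\frac{|\widehat\alpha|^2}{W+\tau}&\le\int_0^\infty\frac{2\min(G(s),s/k)}{(s+\tau)^3}\,ds\\
&\le\int_0^{s_0/k}\frac{2\gamma\,ds}{s+\tau}+\int_{s_0/k}^\infty\frac{2\,ds}{ks^2}
\le2\gamma\log\frac Uk+C .
\end{align*}
Apply $\sqrt{xy}\le\gamma\theta x/2+y/(2\gamma\theta)$ with $\theta=1+1/V$. Since $\D(u)\le V$, we obtain
\[
u_k^*\le\frac\gamma2\D(u)+\frac1\theta\log\frac Uk+C .
\]
It remains to note that $\sum_{1\le k\le U}(U/k)^{1/\theta}\le U/(1-1/\theta)=(V+1)U$.
\end{proof}

The second lemma sorts the integers into classes on which $\mu_m$ obeys the same bounds as $m^{-2}$ does on dyadic blocks. For $j\ge0$, put
\[
\Gamma_j=\{t:W(t)\le2^{-j}\},\qquad r_j(m)=\int_{\Gamma_j}\frac{|1-e^{2\pi imt}|^2}{W(t)}\,dt .
\]

\begin{lemma}\label{lem-class}
Assume \eqref{H}. The set $\{m:\mu_m>0\}$ has a partition into sets $M_j$, $j\ge0$, such that
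\[
\sum_{m\in M_j}\mu_m\le C2^{-j},\qquad\text{and}\qquad \mu_m\le C4^{-j},\quad r_j(m)\le1\quad\text{for all }m\in M_j .
\]
\end{lemma}

\begin{proof}
Since $G(s)\le s$, condition \eqref{H} gives $G(s)\le s^2/s_0$ for all $s>0$. So $|\Gamma_j|\le2^jG(2^{1-j})\le C2^{-j}$. By \eqref{def-W},
\begin{equation}\label{class1}
\sum_m\mu_mr_j(m)\le2|\Gamma_j|\le C2^{-j}.
\end{equation}
Next, $|x-y|\le x+y-2xy$ for $x,y\in[0,1]$. Therefore
\[
|\widehat f(m)|\,|1-e^{2\pi imt}|\le\int_\T|f(x+t)-f(x)|\,dx\le2W(t),
\]
and it follows that for each $m$,
\begin{equation}\label{class2}
\mu_mr_j(m)\le4\int_{\Gamma_j}W\le C4^{-j}.
\end{equation}
In particular $r_j(m)\to0$ as $j\to\infty$ when $\mu_m>0$. Put such an $m$ in $M_j$ if $j$ is the least index with $r_j(m)\le1$. For $j\ge1$ we have $r_{j-1}>1$ on $M_j$, so the required bounds follow from \eqref{class1} and \eqref{class2} at the index $j-1$. For $j=0$ they follow from $\sum_m\mu_m\le1$.
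\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-mt}]
Lemma \ref{lem-level} with $u=|a|$, together with $c_f^2\|a\|_2^2\le V$, gives
\[
c_f^2\sum_n\phi(a_n)\le c_f^2\|a\|_2^2\big(1+CVe^{\gamma V/2}\big)\le CV^2e^{\gamma V/2}.
\]
By symmetry, it remains to bound the sum of $\mu_{n-m}\phi(a_n-a_m)$ over the pairs with $a_n\ge a_m$.

Fix $j\geq 0$ and write $a=v+b$, where $\widehat v=\widehat a\,\one_{\Gamma_j}$. Both sequences are real because $\Gamma_j$ is symmetric. By \eqref{var} and \eqref{markov},
\begin{equation}\label{split}
\D(v)+\D(b^+)+\D(b^-)\le\D(v)+\D(b)=\D(a)\le V .
\end{equation}
Put $\beta_j=2^{-j}\|b\|_2^2$. These numbers satisfy
\begin{equation}\label{beta}
\sum_{j\ge0}\beta_j=\int_\T|\widehat a(t)|^2\sum_{j:\,2^{-j}<W(t)}2^{-j}\,dt\le2V .
\end{equation}
If $n-m\in M_j$, then $|v_n-v_m|^2\le\D(v)\,r_j(n-m)\le\D(v)$ by Cauchy--Schwarz. So for the pairs under consideration,
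\[
0\le a_n-a_m\le\sqrt{\D(v)}+b_n^++b_m^- .
\]

First take the pairs with $b_n^+\le1$ and $b_m^-\le1$. For them $a_n-a_m\le\sqrt V+2$. By \eqref{var}, their contribution, summed over all $j$, is at most $e^{\sqrt V+2}V\le CVe^{\gamma V/2}$. Here and below we use $\sqrt y\le\gamma y/2+1/(2\gamma)$.

For the other pairs with $n-m\in M_j$ we use $\phi(x)\le e^{|x|}$. Lemma \ref{lem-level} gives
\[
\Sigma^\pm:=\sum_{n:\,b_n^\pm>1}e^{b_n^\pm}\le CV2^j\beta_j\,e^{\gamma\D(b^\pm)/2}.
\]
When exactly one of $b_n^+$ and $b_m^-$ exceeds $1$, we sum over the other index, using the bound on $\sum_{M_j}\mu$ from Lemma \ref{lem-class}. When both exceed $1$, we use the pointwise bound on $\mu$. The contribution of these pairs is thus at most
\[
Ce^{\gamma\D(v)/2}\Big(2^{-j}(\Sigma^++\Sigma^-)+4^{-j}\Sigma^+\Sigma^-\Big)
\le Ce^{\gamma V/2}\big(V\beta_j+V^2\beta_j^2\big),
\]
by \eqref{split}. Summing over $j$ with \eqref{beta} completes the proof.
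\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-exp}]
For finitely supported $a$, the bound on $\log\E e^{S(a)}$ follows from Lemma \ref{lem-cosh} and Proposition \ref{prop-mt}. Fatou's lemma extends it to $\ell^2(\Z)$.

For the first assertion we use Tao's version \cite[Theorem 1.1]{Tao} of Pollard's inequality. If $A$ and $B$ are measurable subsets of a compact connected abelian group with Haar probability measure, and $0\le z\le\min(|A|,|B|)$, then
\[
\int\min(\one_A*\one_B,z)\ge z\min(|A|+|B|-z,1).
\]
Let $A=\{(x,y):0\le y<f(x)\}\subset\T^2$ and $g=\one_A*\one_{-A}$. Then $|A|=\sigma$, $\iint g=\sigma^2$ and $\int_\T g(t,y)\,dy=\sigma-W(t)$. For $0<s\le\min(\sigma,1-\sigma)$, take $z=\sigma-s$. Jensen's inequality in the variable $y$ gives
\[
G(s)\le\iint(g-z)_+=\sigma^2-\iint\min(g,z)\le\sigma^2-(\sigma-s)(\sigma+s)=s^2 .\qedhere
\]
\end{proof}

\section{The sharp Khintchine inequality}

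\begin{theorem}\label{thm-main}
Fix $\sigma\in(0,1)$, and let $f$ range over the symbols of mean $\sigma$. As $p\to\infty$ and $x\to\infty$,
\[
\sup_f\kappa_f(p)=(1+o(1))\frac p{e\sqrt{2\log p}},\qquad
\sup_fT_f(x)=e^{-(1+o(1))x\sqrt{2\log x}} .
\]
There are constants $c,C>0$, depending only on $\sigma$, such that for all large $V$,
\[
c\,e^{V/2}\le\sup_f\Psi_f(V)\le CV^4e^{V/2}.
\]
The same statements hold when $f$ ranges over the indicator symbols only.
\end{theorem}

We begin with the upper bounds.

\begin{lemma}\label{lem-upper}
If $f$ satisfies \eqref{H}, then
\[
T_f(x)\le e^{-(1-o(1))x\sqrt{(2/\gamma)\log x}},\qquad
\kappa_f(p)\le(1+o(1))\frac{\sqrt\gamma\,p}{e\sqrt{2\log p}},
\]
where the terms $o(1)$ depend only on $\gamma$ and $s_0$.
\end{lemma}

\begin{proof}
Let $\D(a)=1$. Theorem \ref{thm-exp}, applied to $\pm\lambda a$ with $\lambda\ge1$, gives
\[
\PP(|S(a)|>x)\le2\exp\big(-\lambda x+C\lambda^8e^{\gamma\lambda^2/2}\big).
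\]
Fix $\delta\in(0,1)$ and choose $\lambda^2=2(1-\delta)\gamma^{-1}\log x$. The second term in the exponent is then $o(x)$. So for large $x$,
\[
\PP(|S(a)|>x)\le e^{-\beta x\sqrt{\log x}},\qquad\beta=(1-\delta)\sqrt{2/\gamma}.
\]
Put $y=p/\log p$. For large $p$ we get
\[
\E|S(a)|^p\le y^p+\int_y^\infty px^{p-1}e^{-\beta x\sqrt{\log y}}\,dx\le y^p+\frac{\Gamma(p+1)}{(\beta\sqrt{\log y})^p}.
\]
By Stirling's formula, $\|S(a)\|_p\le(1+o(1))\,p/(e\beta\sqrt{\log p})$. Now let $\delta\to0$.
\end{proof}

Next comes the construction. Theorem \ref{thm-main} needs only the case $r=1$, and general $r$ will be used in Section \ref{sec-single}.

\begin{proposition}\label{prop-lower}
Let $R\ge20$ and let $k,r\ge1$ be integers. Let $\ell$ be an integer, sufficiently large in terms of $\sigma$ and $k$, and put $\eps=e^{-R}/\ell$. Let $f=(1-\eps)\one_I$, where $I$ is a union of at most $r$ arcs with $|I|=\sigma/(1-\eps)$. Then there is $a\in\ell^2(\Z)$ with $\D(a)\le r(2R+2)$ such that
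\begin{align}
\PP\big(S(a)\ge(k-1)(2R-20)\big)&\ge\frac14\Big(\frac{\sigma e^{-R}}{2k}\Big)^k,\label{low-tail}\\
\log\E e^{S(a)}&\ge\sigma\ell\log\big(1+\eps(e^{2R-20}-1)\big)-1 .\label{low-exp}
\end{align}
\end{proposition}

\begin{proof}
Take $a=-u$, where
\[
u_n=2\int_\eps^{1/\ell}\cos(2\pi nt)\,\frac{dt}t,\qquad\text{that is,}\qquad
\widehat u(t)=\frac{\one_{\{\eps\le|t|\le1/\ell\}}}{|t|}.
\]
We have $W(t)\le\sigma-(1-\eps)^2(|I|-r|t|)\le\eps+r|t|$. Hence
\[
\D(a)\le2\int_\eps^{1/\ell}\frac{\eps+rt}{t^2}\,dt\le r(2R+2).
\]
For $1\le n\le\ell$, the inequality $1-\cos x\le x^2/2$ gives $0\le2R-u_n\le2\pi^2<20$.

Let $(\eta_n)$ be the determinantal process defined by $\one_I$. Let $(\delta_n)$ be i.i.d.\ Bernoulli variables of mean $\eps$, independent of $(\eta_n)$. By \eqref{dpp}, the process $\xi_n=\eta_n(1-\delta_n)$ has symbol $f$. Let $\mathcal G$ be the $\sigma$-field generated by all the $\eta_n$ and by the $\delta_n$ with $n\notin\{1,\dots,\ell\}$. Put
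\[
Y=\E(S(a)\mid\mathcal G),\qquad M=\sum_{n=1}^\ell\eta_n,\qquad Z=\sum_{n=1}^\ell\eta_n\delta_n .
\]
Since $2R\eps\ell=2Re^{-R}\le1$, we have
\begin{equation}\label{decomp}
S(a)=Y+\sum_{n=1}^\ell u_n\eta_n(\delta_n-\eps)\ge Y+(2R-20)Z-1 .
\end{equation}
Given $\mathcal G$, the variable $Z$ is binomial with parameters $M$ and $\eps$. Thus
\[
\E e^{S(a)}\ge\E\Big[e^{Y-1}\big(1+\eps(e^{2R-20}-1)\big)^M\Big].
\]
As $\E Y=0$ and $\E M\ge\sigma\ell$, Jensen's inequality gives \eqref{low-exp}.

For \eqref{low-tail} we need a lower bound on $Y$. The variable $Y$ has variance at most $r(2R+2)$. Suppose first that
\begin{equation}\label{R-large}
1+2\sqrt{r(2R+2)}\le2R-20 ,
\end{equation}
which is always true for $r=1$. The variance of $M$ is at most $\ell$. By Chebyshev's inequality, for large $\ell$ the event
\[
\Omega_0=\big\{M\ge\sigma\ell/2,\ Y\ge-2\sqrt{r(2R+2)}\big\}\in\mathcal G
\]
has probability at least $1/2$. If also $\sigma\ell/2\ge k$, then on $\Omega_0$,
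\[
\PP(Z=k\mid\mathcal G)\ge\Big(\frac Mk\Big)^k\eps^k(1-\eps)^\ell\ge\frac12\Big(\frac{\sigma e^{-R}}{2k}\Big)^k .
\]
Together with \eqref{decomp} and \eqref{R-large}, this gives \eqref{low-tail}.
\end{proof}

\noindent\emph{Restriction.} For $r\ge2$, the statement of Proposition \ref{prop-lower} must be narrowed: \eqref{low-tail} is proved, and asserted, only under \eqref{R-large}. We apply it only with $r$ fixed and $R\to\infty$, where \eqref{R-large} holds, so none of the theorems is affected.

\medskip
To pass to indicators we use a semicontinuity property. For a symbol $f$ and an integer $N\ge1$, let
\[
E_N(f)=\bigcup_{j=0}^{N-1}\Big[\frac jN,\ \frac jN+\int_{j/N}^{(j+1)/N}f\Big).
\]
The functions $\one_{E_N(f)}$ and $f$ have the same integral over each cell $[j/N,(j+1)/N)$. So $|E_N(f)|=\sigma$, and the Fourier coefficients of $\one_{E_N(f)}$ converge to those of $f$.

\begin{lemma}\label{lem-lsc}
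Let $f_N$ and $f$ be symbols with $\widehat f_N\to\widehat f$ pointwise. Then $\liminf_N\kappa_{f_N}(p)\ge\kappa_f(p)$, and likewise for $T_f(x)$ and $\Psi_f(V)$.
\end{lemma}

\begin{proof}
Put $X_a=S(a)/\|S(a)\|_2$. The three quantities are the suprema over $a\ne0$ of $\|X_a\|_p$, $\PP(|X_a|>x)$ and $\log\E e^{\sqrt VX_a}$. For the last one, we use that $\lambda\mapsto\E e^{\lambda X_a}$ is non-decreasing on $[0,\infty)$. Each of these functionals is lower semicontinuous under convergence in law. Hence the suprema may be restricted to finitely supported $a$. For such $a$, the law of $X_a$ under $f_N$ converges to its law under $f$, by \eqref{dpp}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
The upper bounds follow from Theorem \ref{thm-exp} and Lemma \ref{lem-upper} with $\gamma=1$.

Take $r=1$ and $R=V/2-1$ in \eqref{low-exp}, and let $\ell\to\infty$. For large $V$ this gives
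\[
\sup_f\Psi_f(V)\ge\sigma e^{-R}(e^{2R-20}-1)-1\ge c\,e^{V/2}.
\]

Now fix $r$. For large $x$, choose
\[
R=\log x,\qquad h=\frac{2R-20}{\sqrt{2R+2}}\sim\sqrt{2\log x},\qquad k=\lfloor x/h\rfloor+2 .
\]
Then \eqref{R-large} holds, $(k-1)h>x$, and
\[
k\Big(R+\log\frac{2k}\sigma\Big)\sim\frac x{\sqrt{2\log x}}\cdot2\log x=x\sqrt{2\log x}.
\]
By \eqref{low-tail}, the symbols $f$ of Proposition \ref{prop-lower} therefore satisfy
\[
T_f(x/\sqrt r)\ge e^{-(1+o(1))x\sqrt{2\log x}}.
\]
Since $\kappa_f(p)\ge y\,T_f(y)^{1/p}$ for all $y>0$, the choice $x=p/\sqrt{2\log p}$ yields
\begin{equation}\label{low-k}
\kappa_f(p)\ge(1-o(1))\frac p{e\sqrt{2r\log p}} .
\end{equation}
Here $\ell$ is any integer that is large enough in terms of $p$ and $\sigma$, and the term $o(1)$ does not depend on $\ell$ or $I$. The case $r=1$ gives the remaining lower bounds. By Lemma \ref{lem-lsc}, applied to the sets $E_N(f)$, the three suprema do not change when they are restricted to indicators.
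\end{proof}

\section{Individual symbols}\label{sec-single}

\subsection{There is no extremal symbol}
Let $\mathcal M$ be the space of Borel subsets of $\T$ of measure $\sigma$, modulo null sets. It is complete for the metric $|E\triangle E'|$.

\begin{theorem}\label{thm-single}
\begin{enumerate}
\item[(i)] Every symbol on $\T$ satisfies $\kappa_f(p)=o(p/\sqrt{\log p})$.
\item[(ii)] Let $\omega$ be a positive function with $\omega(p)=o(p/\sqrt{\log p})$. Then
\[
\limsup_{p\to\infty}\frac{\kappa_{\one_E}(p)}{\omega(p)}=\infty
\]
for all $E$ in a dense $G_\delta$ subset of $\mathcal M$.
\end{enumerate}
\end{theorem}

For (i), finite unions of arcs have to be treated separately. We use the standard fact that an inequality $\log\E e^{S(a)}\le B\,\D(a)$, valid for all $a$, implies $\kappa_f(p)\le C\sqrt{Bp}$ with an absolute constant $C$.

\begin{proposition}\label{prop-arcs}
If the symbol $f$ is the indicator of a finite union of arcs, then $\log\E e^{S(a)}\le B_f\D(a)$ for all $a$, with a constant $B_f$. Hence $\kappa_f(p)=O(\sqrt p)$.
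\end{proposition}

\begin{proof}
Write $f(t)=g(qt)$, where $q\geq1$ is an integer and $g$ has no non-zero period. The process consists of $q$ independent copies of the process with symbol $g$, one on each residue class modulo $q$. Both sides of the inequality add over these classes, so we may assume $q=1$. Then $W(t)>0$ for $t\ne0$, and $W(t)\ge|t|$ near $0$. It therefore suffices to bound $\log\E e^{S(a)}$ by a multiple of $\Delta=\int_\T|t||\widehat a(t)|^2dt$.

By density and Fatou's lemma, we may assume that $\widehat a$ is smooth with compact support in $(-\frac12,\frac12)$. Then $A(x)=\int_{-1/2}^{1/2}\widehat a(t)e^{2\pi itx}dt$ is a real Schwartz function with $A(n)=a_n$. For $0\le s\le1$, put $a^s_n=A(n+s)$.

Write $f=\one_E$, where $E\subset[0,1)$ is a disjoint union of intervals $I_1,\dots,I_r$. Define $F_s:\ell^2(\Z)\to L^2(E)$ by $F_sz(t)=\sum_nz_ne^{2\pi i(n+s)t}$. Then $F_s^*F_s$ has matrix $(\widehat f(n-m))$, and $F_sF_s^*=1$. So
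\[
\E\exp\sum_na_n^s\xi_n=\det(1+B_s),\qquad B_s=F_s(e^{a^s}-1)F_s^* .
\]
Here $B_s$ is self-adjoint and of trace class, and $1+B_s\ge e^{-\|A\|_\infty}$. The operator $B=\int_0^1B_s\,ds$ has kernel
\[
B(t,t')=\int_\R(e^{A(x)}-1)e^{2\pi ix(t-t')}\,dx .
\]
Thus $\det(1+\one_{I_j}B\one_{I_j})$ is the expectation in \eqref{szego} with $\rho=|I_j|$. The concavity of $\log\det$, Fischer's inequality and \eqref{szego} give
\[
\int_0^1\log\det(1+B_s)\,ds\le\log\det(1+B)\le\sum_{j=1}^r\log\det(1+\one_{I_j}B\one_{I_j})\le\sigma\int_\R A+\frac r2\Delta .
\]
In other words, $\int_0^1\log\E e^{S(a^s)}ds\le r\Delta/2$. By Cauchy--Schwarz and \eqref{ffq},
\[
\log\E e^{S(a)}\le\tfrac12\log\E e^{S(2a^s)}+2\|a-a^s\|_2^2 .
\]
Moreover $\|a-a^s\|_2^2=\int_{-1/2}^{1/2}|1-e^{2\pi ist}|^2|\widehat a(t)|^2dt\le4\pi\Delta$. Averaging over $s$, and applying the previous estimate to $2a$, we get $\log\E e^{S(a)}\le(r+8\pi)\Delta$.
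\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-single}]
(i) If $G(s)=o(s^2)$ as $s\to0$, then \eqref{H} holds for every $\gamma\in(0,1]$ with a suitable $s_0$, and Lemma \ref{lem-upper} gives the claim. This covers the case $c_f>0$, since $W\ge c_f^2$.

Let $f=\one_E$, so that $W(t)=\frac12\|f(\cdot+t)-f\|_1$. If $\liminf_{t\to0}W(t)/|t|<\infty$, then the distributional derivative of $f$ is a finite measure. So $E$ is a finite union of arcs up to a null set, and Proposition \ref{prop-arcs} applies. Otherwise $W(t)/|t|\to\infty$ as $t\to0$. The continuous function $W$ has finitely many zeros, and each of them is a period of $W$. Hence $|\{W\le s\}|=o(s)$, and $G(s)=o(s^2)$.

(ii) For integers $m\ge2$, let $\mathcal U_m$ be the set of $E\in\mathcal M$ such that $\kappa_{\one_E}(p)>m\,\omega(p)$ for some $p\ge m$. This set is open by Lemma \ref{lem-lsc}. By Baire's theorem it is enough to show that it is dense. Finite unions of arcs are dense in $\mathcal M$, so let $E_0\in\mathcal M$ be a union of $r$ arcs.

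Fix $p\ge m$ so large that \eqref{low-k} applies and its right-hand side exceeds $m\,\omega(p)$. In Proposition \ref{prop-lower}, choose $I\supset E_0$ by lengthening the arcs of $E_0$. For every large $\ell$, the symbol $f=(1-\eps)\one_I$ satisfies $\kappa_f(p)>m\,\omega(p)$. By Lemma \ref{lem-lsc}, we have $E_N(f)\in\mathcal U_m$ for all large $N$. At most $2r$ cells contain an endpoint of $I$, so
\[
|E_N(f)\triangle E_0|\le|E_N(f)\triangle I|+|I\setminus E_0|\le2\eps+2r/N .
\]
This is as small as we wish if first $\ell$ and then $N$ are taken large.
\end{proof}

\subsection{Symbols that are not indicators}

\begin{theorem}\label{thm-cf}
If $c_f>0$, then for all $a\in\ell^2(\Z)$ and $p\ge2$,
\[
\log\E e^{S(a)}\le\frac{\|S(a)\|_2^2}{c_f^2\log(1/c_f)},\qquad
\kappa_f(p)\le\frac{C\sqrt p}{c_f\sqrt{\log(1/c_f)}},
\]
with an absolute constant $C$. Conversely, for every $c$ with $0<c<\sqrt{\sigma(1-\sigma)}$, there is a symbol $f$ with $c_f=c$ and
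\[
\liminf_{p\to\infty}\frac{\kappa_f(p)}{\sqrt p}\ge\frac{\sigma}{e\,c\sqrt{2\log(1/c)}} .
\]
\end{theorem}

\begin{proof}
We may assume that $a$ is finitely supported. Put $\Lambda=\log(1/c_f)$, and let $a'$ be obtained by truncating the values of $a$ to $[-\Lambda/2,\Lambda/2]$. By Lemma \ref{lem-cosh} and the inequality $c_f\Lambda\le1/e$,
\[
\log\E e^{S(a')}\le e^\Lambda\D(a')\le\frac{\D(a)}{c_f}\le\frac{\D(a)}{e\,c_f^2\Lambda}.
\]
Also $|a_n-a_n'|=(|a_n|-\Lambda/2)_+\le a_n^2/(2\Lambda)$, so
\[
|S(a-a')|\le\frac{\|a\|_2^2}{2\Lambda}\le\frac{\D(a)}{2c_f^2\Lambda}.
\]
Since $1/e+1/2<1$, the upper bounds follow.

For the converse, let $\eps=c^2/\sigma$ and $f=(1-\eps)\one_I$, where $I$ is an arc of length $\sigma/(1-\eps)$. Then $c_f=c$. Take $a=\one_{\{1,\dots,L\}}$ with $L=\lfloor p/\log(1/\eps)\rfloor$. The representation $\xi_n=\eta_n(1-\delta_n)$ shows that $\PP(S(a)=-\sigma L)\ge\eps^L\ge e^{-p}$. So $\|S(a)\|_p\ge\sigma L/e$. By Fej\'er's theorem, $\D(a)/L\to W(0)=c^2$ as $p\to\infty$. Since $\log(1/\eps)\le2\log(1/c)$, the lower bound follows.
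\end{proof}

\section{Processes on $\Z^d$}

A Borel function $f:\T^d\to[0,1]$ of mean $\sigma$ defines a process on $\Z^d$ by \eqref{dpp}, and $\kappa_f$, $T_f$, $\Psi_f$ and $c_f$ are defined as before.

\begin{theorem}\label{thm-d}
Theorems \ref{thm-exp}, \ref{thm-main} and \ref{thm-cf} hold on $\Z^d$ for every $d\ge1$, with constants and error terms that do not depend on $d$.
\end{theorem}

\begin{proof}
The proofs of the upper bounds use neither the order nor the metric of $\Z$. The group enters only through Plancherel's theorem and Pollard's inequality, which we now apply on the connected group $\T^{d+1}$. The function $W$ is positive almost everywhere by \eqref{H}. So these proofs carry over, with $mt$ read as a scalar product.

For the lower bounds, take $f(t_1,\dots,t_d)=g(t_1)$, where $g$ is a symbol on $\T$. Then $c_f=c_g$, and $f$ is an indicator whenever $g$ is. The restriction of the process to the first coordinate axis has symbol $g$. Coefficients supported on this axis give $\kappa_f\ge\kappa_g$, $T_f\ge T_g$ and $\Psi_f\ge\Psi_g$.
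\end{proof}

The proof of Theorem \ref{thm-single} uses the structure of the circle, and we make no claim about it for $d\ge2$.

\end{document}
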